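# Correlation Sign Ambiguity in Deep Gaussian Trees: A Sharp Threshold and an Extremal Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each hidden variable of a latent Gaussian tree is determined only up to sign. We ask whether the outputs keep any information about the top sign as the number of layers grows, and whether some other ambiguity in the hidden variables is more persistent. First, on every tree with edge correlation $\rho$, we show that the top sign information is comparable to a percolation probability. The percolation parameter $\lambda(\rho)$ is the top eigenvalue of an explicit operator. It exceeds the Kesten–Stigum value $\rho^2$ and is asymptotic to $3\rho^2$ as $\rho\to0$. Second, for $\rho$ below an absolute constant, we prove that no observation of the hidden nodes through separate channels gives a slower decay rate than $\lambda(\rho)$. On regular trees with a common channel, only the uniform sign ambiguity attains this rate. Hence, on a $d$-ary tree of large degree, some channel keeps the outputs relevant to the root if and only if $d\lambda(\rho)>1$.

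## 1 Introduction

Consider a latent Gaussian tree with outputs $\mathbf X$ at the leaves and hidden variables $\mathbf Y$ at the other nodes. Negating a hidden variable changes the signs of the adjacent correlations but not the law of $\mathbf X$. Moharrer, Wei, Amariucai and Deng [1] modeled this ambiguity by a vector $\mathbf B$ of Bernoulli signs. They measured it by $I(\mathbf X;\mathbf B|\mathbf Y)$, which is largest for uniform signs [1], [2]. That quantity adds up the contributions of all layers, and so does not tell how far the information about one sign travels.

Without signs, the corresponding question is well understood. On a $d$-ary Gaussian tree, the leaves stay informative about the root exactly when $d\rho^2>1$, the Kesten–Stigum condition (see Mossel, Roch and Sly [3] for the binary tree). For symmetric binary variables, Evans et al. [4] and Pemantle and Peres [5] treated general trees, and Efthymiou and Zampetakis [6] treated independent random edge channels. In the symmetric binary model, observing the hidden nodes cannot make the leaves relevant below the Kesten–Stigum threshold. This follows from the information-percolation bound of Polyanskiy and Wu [7]; see also Abbe and Boix [8]. On regular trees, Yu and Polyanskiy [9] showed that a fixed nontrivial symmetric observation makes the leaves irrelevant above the threshold as well.

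In other models conditioning can create long-range dependence, as Rebeschini and van Handel [10] showed. For chains, forgetting rates that are uniform over observations are known under minorization conditions [11], [12], which the Gaussian kernel does not satisfy. For Gaussian signals, Whiteley [13] proved that log-concave likelihoods preserve the contraction rate of the signal. To our knowledge, neither the worst observation of a Gaussian chain or tree nor its rate has been identified.

In this paper we first find the threshold for the top sign. We then show that, for weak correlations, the sign ambiguity of [1] is exactly the worst observation.

A heuristic explains why. Let a chain $U_0,\dots,U_n$ with small correlation $\rho$ be observed through $Y_0,\dots,Y_n$. The conditional covariance of its ends is roughly $\rho^n\prod_k\mathrm{Var}(U_k|Y_k)$, and

$$E[\mathrm{Var}(U|Y)^2]\le E[U^4]=3 .$$

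Equality holds only if $Y$ reveals $|U|$ and nothing about the sign. This suggests the rate $3\rho^2$ to leading order. Our main task is to prove that the extremality is exact at fixed $\rho$, uniformly over all channels and all depths.

Section 2 sets up the model. Section 3 states the results and applies them to three cases, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The signal model and its ambiguities

Let $T$ be a finite tree with a hidden root $o$, and let $|v|$ be the depth of node $v$. Fix $\rho\in(0,1)$. Let $U_o$ have the standard Gaussian law $\gamma$, and for each child $w$ of a node $v$ put

$$U_w=\rho U_v+\sqrt{1-\rho^2}\,Z_w ,$$

with independent standard Gaussian noises $Z_w$. The output vector $\mathbf X$ consists of the values at the leaves.

Give the hidden nodes independent uniform signs $B_v$ and set $Y_v=B_vU_v$. Given $\mathbf B$, adjacent hidden variables have correlation $\rho B_vB_w$, as in the layered model of [1], [2]. The *top sign information*, in nats, is

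$$S(T)=I(\mathbf X;B_o|\mathbf Y).$$

It is the first term in a chain rule expansion of $I(\mathbf X;\mathbf B|\mathbf Y)$.

More generally, an *ambiguity* is a family $W=(W_v)$ of channels with standard Borel outputs, one for each hidden node. Given $\mathbf U$, the observations $Y_v\sim W_v(\cdot|U_v)$ are independent. No density, symmetry or smoothness is assumed. We measure the relevance of the outputs by the reduction they give in the mean square error of the root:

$$G_W(T)=E\big(E[U_o|\mathbf X,\mathbf Y]-E[U_o|\mathbf Y]\big)^2 .$$

We write $G_{\rm sgn}$ when $Y_v=B_vU_v$. A channel is a *sign channel* if the posterior of a centered Gaussian input is almost surely uniform on a set $\{r,-r\}$. This property does not depend on the input variance, and all sign channels are equivalent to observing $|U_v|$.

### 2.2 The operator that transports sign information

Put $\beta=\rho/(1-\rho^2)$. For a standard Gaussian pair $(U,V)$ with correlation $\rho$, the joint density gives

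$$E\big[\mathrm{sgn}(UV)\,\big|\,|U|,|V|\big]=\tanh(\beta|UV|).\tag{1}$$

Define an operator on $L^2(\gamma)$ by

$$Kf(u)=E\big[\tanh^2(\beta uV)f(V)\,\big|\,U=u\big],$$

and let $\lambda=\lambda(\rho)$ be its norm. The following lemma is proved in Appendix A.

**Lemma 1.** *The number $\lambda$ is a simple eigenvalue of $K$. It has an even eigenfunction $h\in L^4(\gamma)$ that is positive almost everywhere and nondecreasing in $|u|$. Moreover, $\rho^2<\lambda<\rho$, and $\lambda/\rho^2\to3$ as $\rho\to0$.*

## 3 Main Results

### 3.1 Survival of the sign information through the layers

Keep each edge of $T$ independently with probability $\lambda$. Let $P_\lambda(T)$ be the probability that the root remains connected to a leaf.

**Theorem 1.** *For every $\rho\in(0,1)$ there is $c(\rho)>0$ such that, for every finite tree $T$,*

$$c(\rho)P_\lambda(T)\le S(T)\le P_\lambda(T)\log2,\qquad c(\rho)P_\lambda(T)\le G_{\rm sgn}(T)\le\sqrt{3P_\lambda(T)} .$$

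The proof is in Appendix B. It starts from the known fact that the signs of a Gaussian free field form an Ising model given the magnitudes (see [14]). Conditioning to expose a binary broadcast also appears in [15]. The resulting edge strengths are dependent, and we adapt the methods of [4], [7] to them by means of $h$.

**Remark 1.** On a $d$-ary tree with $d\rho^2\le1<d\lambda$, the quantity $I(\mathbf X;Y_o,B_o)=I(\mathbf X;U_o)$ vanishes with the depth, but $I(\mathbf X;B_o|\mathbf Y)$ does not. The intermediate hidden variables say nothing about $B_o$ by themselves. Their magnitudes show which paths have transmitted the sign reliably.

### 3.2 Comparison with arbitrary ambiguities

A *cutset* is a set of nodes that meets every path from the root to a leaf. Let $T_{d,n}$ be the $d$-ary tree of depth $n$. The next two theorems are our main results, and they are proved in Appendices C and D.

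**Theorem 2.** *There are absolute constants $\rho_0>0$ and $C$ with the following property. For every $\rho\le\rho_0$, every finite tree $T$, every ambiguity $W$ and every cutset $\Pi$,*

$$G_W(T)\le C\sum_{v\in\Pi}\lambda(\rho)^{|v|}.$$

**Theorem 3.** *Let $\rho\le\rho_0$ and $d\ge1$. Suppose all hidden nodes use the same channel $W$, and that $W$ is not a sign channel. Then there is $\lambda'<\lambda(\rho)$, depending on $W$, $\rho$ and $d$, such that $G_W(T_{d,n})\le C(d\lambda')^n$ for all $n$.*

**Remark 2.** The case $d=1$ is a Gaussian autoregression, for which $P_\lambda=\lambda^n$. For $\rho\le\rho_0$, its slowest mean square forgetting rate over all memoryless observations is therefore exactly $\lambda(\rho)$.

**Remark 3.** If $B$ is a biased sign, then $Y=BU$ is not a sign channel. Theorem 3 thus singles out the uniform prior of [1] among all Bernoulli priors, and indeed among all channels.

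### 3.3 Three case studies

#### 3.3.1 Regular trees

**Corollary 1.** *Let $d\ge\rho_0^{-2}$ and $\rho\in(0,1)$. There is a channel $W$, used at all hidden nodes, with $G_W(T_{d,n})\not\to0$ if and only if $d\lambda(\rho)>1$. If $d\lambda(\rho)=1$, then $S(T_{d,n})$ has order $1/n$ and $G_{\rm sgn}(T_{d,n})$ has at least that order, while $G_W(T_{d,n})$ decays exponentially for every $W$ that is not a sign channel.*

*Proof.* The number $P_\lambda(T_{d,n})$ is the probability that a branching process with $\mathrm{Binomial}(d,\lambda)$ offspring survives $n$ generations. It has a positive limit exactly when $d\lambda>1$, and it has order $1/n$ when $d\lambda=1$. If $d\lambda\le1$, then $\rho^2<1/d\le\rho_0^2$. Now apply Theorem 1 to sign channels and Theorem 3 to all others. ∎

For large $d$ the threshold lies at $d\rho^2=1/3+o(1)$, one third of the Kesten–Stigum value.

#### 3.3.2 Irregular trees

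Take an infinite, locally finite tree without leaves, and let $T_n$ be its truncation at depth $n$. Its branching number $\mathrm{br}$ is the supremum of those $b$ for which $\sum_{v\in\Pi}b^{-|v|}$ is bounded away from zero over all sets $\Pi$ separating the root from infinity. The critical percolation probability is $1/\mathrm{br}$ [16].

If $\mathrm{br}\cdot\lambda>1$, then $S(T_n)$ and $G_{\rm sgn}(T_n)$ are bounded away from zero by Theorem 1. If $\mathrm{br}\cdot\lambda<1$ and $\rho\le\rho_0$, then $\sup_WG_W(T_n)\to0$ by Theorem 2.

#### 3.3.3 Strongly correlated chains

The restriction on $\rho$ in Theorem 2 cannot be dropped. The following is proved in Appendix E.

**Proposition 1.** *Let $Y_v=U_v \bmod 1$. For all $\rho$ sufficiently close to $1$,*

$$\liminf_{n\to\infty}G_W(T_{1,n})^{1/n}>\rho>\lambda(\rho).$$

## 4 Conclusion

Sign information passes through a Gaussian tree as percolation with parameter $\lambda(\rho)$ does, and so it survives below the Kesten–Stigum threshold. For weak correlations no other ambiguity is more persistent, whereas for strong correlations ambiguity modulo the integers is. We have not computed $\rho_0$, and the proof gives only a small value. It remains open where the sign channel stops being extremal, and whether Corollary 1 holds for every $d\ge2$.

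## Appendix A: Proof of Lemma 1

Let $Pf(u)=E[f(V)|U=u]$. The kernel of $K$ with respect to $\gamma$ is symmetric, positive almost everywhere, and dominated by the square integrable kernel of $P$. By the Perron–Frobenius (Jentzsch) theorem, $\lambda$ is a simple eigenvalue with a positive eigenfunction $h$, and $\lambda^{-n}K^n1$ converges in $L^2$ to a positive multiple of $h$.

The law of $|V|$ given $U=u$ is stochastically increasing in $|u|$. Hence $K$ preserves the class of nonnegative even functions that are nondecreasing in $|u|$, and $h$ belongs to this class. Also $h\le\lambda^{-k}P^kh$, and $P^k$ maps $L^2$ into $L^4$ when $\rho^{2k}\le1/3$ [18].

Let $\theta=\tanh(\beta|UV|)$. By (1), $E[\theta|V|\mid U]=\rho|U|$. Thus $f(u)=|u|$ satisfies $Kf<\rho f$ almost everywhere, and pairing with $h$ gives $\lambda<\rho$. By Cauchy–Schwarz,

$$\lambda\ge\langle f,Kf\rangle=E[\theta^2|UV|]\ge\rho^2/E|UV|>\rho^2 .$$

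For the limit, we rescale. Put

$$\xi=U\sqrt{\frac{1+\rho^2}{1-\rho^2}},\qquad\kappa=\frac{\rho}{1+\rho^2},\qquad a=\frac{\rho\kappa}2,\qquad\tau=(1+\rho^2)^{-1/2}.$$

Along a path, the density of $(\xi_0,\dots,\xi_n)$ with respect to $\gamma^{\otimes(n+1)}$ is

$$\sqrt{1-\rho^2}\;\tau^{n+1}\exp\Big(a\xi_0^2+\kappa\sum_{k<n}\xi_k\xi_{k+1}+a\xi_n^2\Big).\tag{2}$$

The transition law from $r$ is $\tau e^{\kappa rs+as^2-ar^2}\gamma(ds)$. So on even functions, multiplication by $e^{ar^2}$ conjugates $K$ to $\tau\kappa^2\hat K$, where $\hat K$ acts on $L^2(\gamma)$ with kernel

$$\hat K(r,s)=\kappa^{-2}\tanh^2(\kappa rs)\cosh(\kappa rs)\le r^2s^2e^{\kappa|rs|}.$$

Let $\Lambda$ be its top eigenvalue and $g\ge0$ the corresponding unit eigenfunction. As $\rho\to0$, the kernel converges in $L^2(\gamma\otimes\gamma)$ to the rank one kernel $r^2s^2$. Therefore

$$\lambda=\tau\kappa^2\Lambda,\qquad\Lambda\to3,\qquad g\to r^2/\sqrt3\ \text{ in }L^2(\gamma).\tag{3}$$

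This proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Write $R_v=|U_v|$ and $\sigma_v=\mathrm{sgn}\,U_v$. Given all the magnitudes, $\sigma_o$ is uniform. The products $\sigma_v\sigma_w$ along edges from a parent $v$ to a child $w$ are independent of it and of each other, with means $\theta_w=\tanh(\beta R_vR_w)$. Let $m_v$ be the conditional mean of $\sigma_v$ given the magnitudes and the leaf signs in the subtree of $v$.

The signs of the $Y_v$ are independent of $\mathbf U$, and given $\mathbf Y$ the variables $B_o$ and $\sigma_o$ determine each other. The entropy of a sign with mean $m$ falls short of $\log 2$ by between $m^2/2$ and $m^2\log2$. Hence

$$\tfrac12Em_o^2\le S\le Em_o^2\,\log2,\qquad G_{\rm sgn}=E[R_o^2m_o^2]\le\sqrt{3Em_o^2}.\tag{4}$$

*Upper bounds.* By Bayes' rule, $m_v$ is obtained by combining the numbers $\theta_wm_w$ of its children under the operation $y\oplus y'=(y+y')/(1+yy')$. Let $y$ and $y'$ come from disjoint groups of children. Given $R_v$, their absolute values are independent. Given these absolute values too, their signs agree with probability $(1+|yy'|)/2$. Averaging over the signs turns $1-(y\oplus y')^2$ into

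$$\frac{(1-y^2)(1-y'^2)}{1-y^2y'^2}\ge(1-y^2)(1-y'^2).$$

By induction, $E[m_v^2|U_v]\le p_v(U_v)$, where $p_v=1$ at the leaves and $p_v=1-\prod_w(1-Kp_w)$ elsewhere. Each $p_v$ and each $Kp_v$ is nondecreasing in $|u|$.

The probability measure $\gamma_h=h\gamma/\gamma(h)$ satisfies $\gamma_h(Kf)=\lambda\gamma_h(f)$. Chebyshev's association inequality gives

$$1-\gamma_h(p_v)\ge\prod_w\big(1-\lambda\gamma_h(p_w)\big).$$

The percolation probabilities satisfy this recursion with equality, so $\gamma_h(p_o)\le P_\lambda(T)$. Since $h$ is nondecreasing in $|u|$, the association inequality also gives $\gamma(p_o)\le\gamma_h(p_o)$. Thus $Em_o^2\le P_\lambda(T)$, and (4) gives both upper bounds.

*Lower bounds.* Let $x\wedge y$ be the last common ancestor of leaves $x$ and $y$. By Lyons' capacity theorem [17], some probability measure $\mu$ on the leaves satisfies

$$\sum_{x,y}\mu(x)\mu(y)\lambda^{-|x\wedge y|}\le2/P_\lambda(T).$$

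Let $\Theta_v$ be the product of the $\theta$'s on the path from $o$ to $v$, and put

$$Q=\sum_x\mu(x)\lambda^{-|x|}h(R_x)\Theta_x\sigma_x .$$

Since $Kh=\lambda h$, we have $E[Qm_o|R_o]=E[Q\sigma_o|R_o]=h(R_o)$.

With $z=x\wedge y$, the mean of $\sigma_x\sigma_y$ given the magnitudes is $\Theta_x\Theta_y/\Theta_z^2$. Integrating out the two branches below $z$ gives

$$EQ^2=\sum_{x,y}\mu(x)\mu(y)\lambda^{-2|z|}\langle1,K^{|z|}h^2\rangle\le\frac{2\|h\|_4^2}{P_\lambda(T)} .$$

By Cauchy–Schwarz, $Em_o^2\ge\gamma(h)^2/EQ^2$ and $E[R_o^2m_o^2]\ge\gamma(|u|h)^2/EQ^2$. With (4), this gives both lower bounds. ∎

## Appendix C: The Bound for a Chain

We work with the rescaled variables in (2). For a channel $W$, let $\nu$ be the random posterior of an input with law $\gamma$. Write $\mathbb E$ for expectation over $\nu$, so that $\mathbb E\nu=\gamma$. Equation (14) below defines a number $\delta(W)$, which measures how far $W$ is from a sign channel.

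**Proposition 2.** *There are absolute constants $\rho_0,c,C>0$ such that the following holds for $\rho\le\rho_0$. Let $\mathbf O=(O_0,\dots,O_n)$ be conditionally independent observations of the variables $\xi_0,\dots,\xi_n$ of a path, through arbitrary channels $W_0,\dots,W_n$. Then*

$$E\big(E[\xi_0|\mathbf O,\xi_n]-E[\xi_0|\mathbf O]\big)^2\le C\lambda^n\exp\Big(-c\sum_{k<n}\delta(W_k)^2\Big).$$

The proof follows a message along the path. When the message is symmetric, a channel loses an amount of order $\delta^2$ compared with the sign channel. When it is asymmetric, the channel may gain, but only by $\delta$ times the asymmetry. Asymmetry is produced only by the deviations of earlier channels, and with a small coefficient, so the losses dominate.

### C.1 The recursion

A *state* is a pair $x=(\mu_1,\mu_2)$ of probability measures on $\mathbb R$ such that $L=L(x)=\max_i\mu_i(e^{\kappa v^2})$ is finite. We associate with it the functions

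$$\ell(u)=\int e^{\kappa uv}\mu_1(dv),\qquad w(u)=\int e^{\kappa uv}\mu_2(dv),\qquad b(u)=\int_0^u\frac{w}{\ell^2}.$$

For a probability measure $\nu$ with $\nu(e^{v^2/4})<\infty$, as holds almost surely for a posterior, put

$$z=\nu(\ell),\qquad H(v,v')=\tfrac12(v-v')\big(b(v)-b(v')\big)\ell(v)\ell(v')\ge0,\qquad q=(\nu\otimes\nu)(H).$$

The updated state $\tilde x$ has $\tilde\mu_1=\ell\nu/z$, and $\tilde\mu_2$ is the law of $v+v'$ under $H\cdot(\nu\otimes\nu)/q$. If $q=0$, take $\tilde\mu_2$ concentrated at $0$. Writing a covariance as a double integral gives

$$\frac{d}{du}\,\frac{\nu(b\ell e^{\kappa uv})}{\nu(\ell e^{\kappa uv})}=\frac{\kappa q\,\tilde w(u)}{z^2\tilde\ell(u)^2}=\frac{\kappa q}{z^2}\,\tilde b'(u).\tag{5}$$

Start from $x_0=\big(N(0,1+\rho^2),N(0,2+2\rho^2)\big)$, for which $\ell(u)=e^{au^2}$ and $b(u)=u$. Obtain $x_{k+1}$ from $x_k$ using the posterior $\nu_k$ that corresponds to $O_k$. By induction, with $\xi_k=u$,

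$$\int e^{a\xi_0^2+\kappa\sum_{i<k}\xi_i\xi_{i+1}}\prod_{i<k}\nu_i(d\xi_i)=\ell_k(u)\prod_{i<k}z_i .$$

By (2), the functions $m_k(u)=E[\xi_0|O_0,\dots,O_{k-1},\xi_k=u]$ satisfy

$$m_{k+1}(u)=\frac{\nu_k(m_k\ell_ke^{\kappa uv})}{\nu_k(\ell_ke^{\kappa uv})}.$$

So (5) gives $m_k(u)-m_k(0)=b_k(u)\prod_{i<k}(\kappa q_i/z_i^2)$.

For a nonnegative function $\varphi$ of the state, define

$$\mathcal M_W\varphi(x)=\mathbb E\big[q^2z^{-3}\varphi(\tilde x)\big].$$

Since $m_n(0)$ is a function of $\mathbf O$, the left side of Proposition 2 is at most $E(m_n(\xi_n)-m_n(0))^2$. Under the product measure in (2), the $\nu_k$ are independent. Consequently

$$E\big(m_n(\xi_n)-m_n(0)\big)^2\le(\tau\kappa^2)^n\,\mathcal M_{W_0}\cdots\mathcal M_{W_{n-1}}\Psi(x_0),\qquad\Psi(x)=\gamma(e^{au^2}\ell b^2).\tag{6}$$

### C.2 An eigenfunction for the sign channel

With $g$ as in (3), define

$$\Phi(x)=\int g(r)\phi_r(x)\gamma(dr),\qquad\phi_r(x)=\frac{2\big[\ell(r)\ell(-r)(b(r)-b(-r))\big]^2}{(\ell(r)+\ell(-r))^3}.$$

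For real $s$ put

$$f(v)=\ell(v)\cosh(\kappa sv),\qquad t(v)=\kappa^{-1}\tanh(\kappa sv),\qquad Z=\nu(f),\qquad\pi=f\nu/Z .$$

We have $z(\tilde\ell(s)+\tilde\ell(-s))=2Z$. Integrating (5) from $-s$ to $s$ gives

$$q\,\tilde\ell(s)\tilde\ell(-s)\big(\tilde b(s)-\tilde b(-s)\big)=2Z^2\,\mathrm{Cov}_\pi(t,b).$$

Hence

$$q^2z^{-3}\phi_s(\tilde x)=Z\,\mathrm{Cov}_\pi(t,b)^2=:F_s(\nu,x).$$

Let $\epsilon_r$ be uniform on $\{r,-r\}$. Substitution gives $F_s(\epsilon_r,x)=\hat K(s,r)\phi_r(x)$. Since $\mathbb E\nu=\gamma$ and $\hat Kg=\Lambda g$, we obtain

$$\Lambda\Phi-\mathcal M_W\Phi=\int g(s)\,\mathbb EJ_s(\nu,x)\,\gamma(ds),\qquad J_s(\nu,x)=\int F_s(\epsilon_r,x)\nu(dr)-F_s(\nu,x).\tag{7}$$

For a sign channel $J_s=0$, so $\Phi$ is an eigenfunction with eigenvalue $\Lambda$.

### C.3 Conventions and elementary estimates

From now on $c$, $C$ and $C'$ denote positive absolute constants, which may change from line to line. We take $\kappa$ small in terms of the finitely many constants that occur. Put

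$$\omega(v)=e^{|v|+\sqrt\kappa v^2},\qquad\|\varphi\|=\max_{0\le i\le2}\sup_v\frac{|\varphi^{(i)}(v)|}{\omega(v)} .$$

For each fixed $C$ and all small $\kappa$, we have $(1+|v|)^Ce^{C\kappa^{3/4}v^2}\le C'\omega(v)$ and $\omega(v)^C\le C'e^{v^2/4}$.

We write $A\lesssim A'$ for

$$A\le C\,[L\,\omega(r)\omega(s)]^C\,\nu(\omega^C)\,A',$$

where $\omega(r)$ and $\omega(s)$ are present only if $r$ and $s$ are free variables. Since $\nu(\omega^i)\nu(\omega^j)\le\nu(\omega^{i+j})$ for $i,j\ge0$, such bounds may be multiplied.

*Size of a state.* We have $|uv|\le(u^2+v^2)/2$, and $\ell(u)\ell(-u)\ge1$ and $w(u)w(-u)\ge1$ by Cauchy–Schwarz. So for $0\le i\le2$,

$$|\ell^{(i)}|,\ |w^{(i)}|,\ \frac1\ell,\ \frac1w\le Le^{\kappa u^2/2},\qquad b'\ge L^{-3}e^{-3\kappa u^2/2}.\tag{8}$$

In particular $1/Z\le1/z\le\nu(1/\ell)\lesssim1$.

*Asymmetry of a state.* Let $\bar x$ be obtained by averaging $\mu_1$ and $\mu_2$ with their reflections. Its functions $\bar\ell,\bar w$ are the even parts of $\ell,w$. Define

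$$\alpha=\alpha(x)=\max_{0\le i\le2}\sup_ue^{-\kappa u^2}\max\big\{|(\ell-\bar\ell)^{(i)}(u)|,\ |(w-\bar w)^{(i)}(u)|\big\}.$$

All states on the segment from $\bar x$ to $x$ have the same $L$. Applying (8) and differentiating along this segment, we obtain the following.

**(R)** The functions $\ell$ and $b$ and their first two derivatives are bounded by $CL^C(1+|u|)e^{C\kappa u^2}$. Replacing $x$ by $\bar x$ changes each of them by at most $\alpha$ times such a bound. For $b$ itself, $1+|u|$ may be replaced by $|u|$ in both statements.

*Deviation of a posterior.* Write $\nu(v)$ for the mean of $\nu$, and define

$$D_1=\iint\frac{(v^2-v'^2)^2}{\omega(v)\omega(v')}\nu(dv)\nu(dv'),\qquad D=D_1+\nu(v)^2\,\nu(v^2/\omega),$$

$$\Delta_r=|\nu(v)|+\nu(|v^2-r^2|\omega),\qquad\varrho_r=|r|+\nu(|v|\omega)\lesssim1 .$$

The remainder formula for linear interpolation at $\pm r$ gives

$$\Big|\nu(\varphi)-\epsilon_r(\varphi)-\nu(v)\frac{\varphi(r)-\varphi(-r)}{2r}\Big|\le\|\varphi\|\,\omega(r)\,\nu(|v^2-r^2|\omega),\tag{9}$$

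where the quotient means $\varphi'(0)$ if $r=0$. Hence

$$|\nu(\varphi)-\epsilon_r(\varphi)|\le\|\varphi\|\,\omega(r)\Delta_r.\tag{10}$$

By Cauchy–Schwarz,

$$\iint|v^2-r^2|\,\omega(v)^C\omega(r)^C\nu(dv)\nu(dr)\lesssim\sqrt{D_1},\qquad|\nu(v)|\,\nu(|v|\omega^C)\lesssim\sqrt D.\tag{11}$$

It follows that

$$\int\omega(r)^C\varrho_r\Delta_r\,\nu(dr)\lesssim\sqrt D.\tag{12}$$

No factor of $L$ is needed in (11) or (12).

### C.4 Three estimates for one step

**Lemma 2.** *We have $J_s(\nu,\bar x)\ge0$ for all $s$. There is an absolute constant $C_0$ such that, for $s\in[1,2]$,*

$$D\le C_0L^{C_0}\nu(\omega^{C_0})\,J_s(\nu,\bar x).\tag{13}$$

*Proof.* For the state $\bar x$, the function $f$ is even and at least $1$, and $t$ and $b$ are odd. Thus $F_s(\epsilon_r,\bar x)=f(r)t(r)^2b(r)^2$. Using $\mathrm{Cov}_\pi(t,b)^2\le(\pi(t^2)-\pi(t)^2)\,\pi(b^2)$, we get

$$J_s=Z\big[\pi(t^2b^2)-\mathrm{Cov}_\pi(t,b)^2\big]\ge Z\,\mathrm{Cov}_\pi(t^2,b^2)+Z\pi(t)^2\pi(b^2).$$

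Both $t^2$ and $b^2$ are nondecreasing in $|v|$, so both terms on the right are nonnegative.

Now let $s\in[1,2]$. Then $t'(v)\ge e^{-4\kappa^2v^2}$. Together with the lower bound on $b'$ in (8), this gives

$$\big(t(v)^2-t(v')^2\big)\big(b(v)^2-b(v')^2\big)\ge\frac{(v^2-v'^2)^2}{L^6\omega(v)\omega(v')},\qquad b(v)^2\ge\frac{v^2}{L^6\omega(v)} .$$

Therefore

$$J_s\ge\frac{D_1}{2ZL^6}+\frac{\nu(ft)^2\,\nu(v^2/\omega)}{Z^2L^6}.$$

The function $ft$ is odd, with $f(r)t(r)/r\ge1$ and $\|ft\|\le CL^C$. Apply (9) to it, average over $r\sim\nu$, and use (11). The result is $|\nu(v)|\lesssim|\nu(ft)|+\sqrt{D_1}$. Since $Z\lesssim1$ and $\nu(v^2/\omega)\le1$, (13) follows. ∎

We can now define

$$\delta^2=\delta(W)^2=\mathbb E\big[D/\nu(\omega^{C_0})\big].\tag{14}$$

Cauchy–Schwarz and $\mathbb E\nu=\gamma$ give

$$\delta\le C,\qquad\mathbb E\big[\nu(\omega^C)\sqrt D\,\big]\le\delta\,\gamma(\omega^{2C+C_0})^{1/2}\le C'\delta.\tag{15}$$

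**Lemma 3.** *For all $s$, $\;|J_s(\nu,x)-J_s(\nu,\bar x)|\lesssim\alpha\sqrt D$.*

*Proof.* Write $F_s=N^2/y_1^3$, where

$$y=\big(\nu(f),\nu(ft),\nu(fb),\nu(ftb)\big),\qquad N=y_1y_4-y_2y_3 .$$

Fix $r$. The vector $y$ takes four values as the measure ranges over $\{\epsilon_r,\nu\}$ and the state over $\{\bar x,x\}$. Interpolate these values bilinearly on $[0,1]^2$. Let $\partial_1$ be the derivative in the direction of the measure, and $\partial_2$ the derivative in the direction of the state. By (8), (R) and (10),

$$|y|\lesssim1,\qquad1/y_1\lesssim1,\qquad|\partial_1y|\lesssim\Delta_r,\qquad|\partial_2y|\lesssim\alpha,\qquad|\partial_1\partial_2y|\lesssim\alpha\Delta_r .$$

The last sentence of (R) gives $|y_i|\lesssim\varrho_r$ and $|\partial_2y_i|\lesssim\alpha\varrho_r$ for $i=3,4$. Hence $|N|\lesssim\varrho_r$ and $|\partial_2N|\lesssim\alpha\varrho_r$.

In every term of $\partial_1\partial_2(N\cdot N\cdot y_1^{-3})$, at least one copy of $N$ is not differentiated by $\partial_1$. So every term is $\lesssim\alpha\varrho_r\Delta_r$ in absolute value. Integrating over the square gives

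$$\big|F_s(\epsilon_r,x)-F_s(\nu,x)-F_s(\epsilon_r,\bar x)+F_s(\nu,\bar x)\big|\lesssim\alpha\varrho_r\Delta_r .$$

Average over $r\sim\nu$ and use (12). ∎

**Lemma 4.** *Let $\tilde L=L(\tilde x)$ and $\tilde\alpha=\alpha(\tilde x)$. For $1\le p\le\kappa^{-1/4}$, with constants independent of $p$,*

$$q^2z^{-3}(\tilde L^p-1)\lesssim\sqrt\kappa,\qquad q^2z^{-3}\tilde L^p\tilde\alpha\lesssim\sqrt\kappa\,(\alpha+\sqrt D).$$

*Proof.* By (8), $H(v,v')\le L^5(v-v')^2e^{C\kappa(v^2+v'^2)}$. So $q\lesssim\nu(|v|\omega)$. By Jensen's inequality,

$$\tilde L^p-1\le\sum_{i=1}^2\tilde\mu_i\big(e^{p\kappa v^2}-1\big)\le\kappa^{3/4}\sum_{i=1}^2\tilde\mu_i\big(v^2e^{\kappa^{3/4}v^2}\big).$$

Inserting the definitions of $\tilde\mu_1$ and $\tilde\mu_2$, and using the bound on $H$ again, we get

$$q(\tilde L^p-1)\lesssim\sqrt\kappa\,\nu(|v|\omega),\qquad q\tilde L^p\lesssim\nu(|v|\omega)\le\varrho_r.\tag{16}$$

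Since $q\lesssim1$ and $1/z\lesssim1$, the first claim follows.

Next, $\tilde\alpha$ is the supremum of $|\tilde\mu_1(\psi)|$ and $|\tilde\mu_2(\psi)|$ over the odd functions

$$\psi(v)=e^{-\kappa u^2}\partial_u^i\sinh(\kappa uv),\qquad u\in\mathbb R,\quad 0\le i\le2 .$$

Each such $\psi$ and its first two derivatives are bounded by $C\sqrt\kappa(1+|v|)^2e^{\kappa v^2/2}$. To see this, use the variables $\sqrt\kappa u$ and $\sqrt\kappa v$. Each derivative then contributes a factor $\sqrt\kappa$. When there is no derivative, that factor comes from $|\sinh y|\le|y|e^{|y|}$.

Consider the two integrals

$$z\tilde\mu_1(\psi)=\nu(\ell\psi),\qquad q\tilde\mu_2(\psi)=\iint H(v,v')\psi(v+v')\nu(dv)\nu(dv').$$

By (R), replacing $x$ by $\bar x$ changes each by $\lesssim\sqrt\kappa\,\alpha$. By (10), applied to one variable at a time, then replacing $\nu$ by $\epsilon_r$ changes each by $\lesssim\sqrt\kappa\,\Delta_r$. After both replacements the integrals vanish, because the integrands are odd and the measures are symmetric. Thus $q\tilde\alpha\lesssim\sqrt\kappa(\alpha+\Delta_r)$.

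Multiply this by the second bound in (16) and by $z^{-3}$. Averaging over $r\sim\nu$ and using (12) gives the second claim. ∎

### C.5 Proof of Proposition 2

By (3), for small $\kappa$ we have $\Lambda\in[2,4]$ and $\int_1^2g\,d\gamma\ge c$. Also $\gamma(g\omega^C)\le C'$ by Cauchy–Schwarz. With (8) and (R), these give $cL^{-C}\le\Phi\le CL^C$ and $\Psi\le CL^C$.

Fix an absolute constant $p$ larger than all the exponents of $L$ obtained so far. Insert Lemmas 2 and 3 into (7), take expectations in Lemma 4, and use (14) and (15). This gives

$$\begin{aligned}
\mathcal M_W\Phi&\le\Lambda\Phi-c\delta^2L^{-p}+C\delta L^p\alpha,\\
\mathcal M_W(L^p-1)&\le C\sqrt\kappa\,L^p,\\
\mathcal M_W(L^p\alpha)&\le C\sqrt\kappa\,L^p(\alpha+\delta).
\end{aligned}$$

Since $L^p\le L^{-p}+2(L^p-1)$, we also have

$$L^p\le C\Phi+2(L^p-1),\qquad L^{-p}\ge c\Phi-2(L^p-1).\tag{17}$$

Let $\Phi_k$, $R_k$ and $A_k$ be the values of $\Lambda^{-k}\mathcal M_{W_0}\cdots\mathcal M_{W_{k-1}}\varphi(x_0)$ for $\varphi=\Phi$, $L^p-1$ and $L^p\alpha$ respectively. Put $\delta_k=\delta(W_k)$. The preceding inequalities yield

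$$\begin{aligned}
\Phi_{k+1}&\le(1-c\delta_k^2)\Phi_k+C\delta_k^2R_k+C\delta_kA_k,\\
R_{k+1}&\le C\sqrt\kappa\,(\Phi_k+R_k),\\
A_{k+1}&\le C\sqrt\kappa\,\big(A_k+\delta_k(\Phi_k+R_k)\big).
\end{aligned}$$

Fix these values of $c$ and $C$, decreasing $c$ so that $c\delta_k^2\le1/2$ for every channel. Put $\eta=\kappa^{1/4}$, $e_0=0$ and $V_0=\Phi_0$, and define

$$e_{k+1}=\tfrac12(e_k+\delta_k),\qquad V_{k+1}=V_k\big(1-c\delta_k^2+C\eta\delta_k^2+C\eta\delta_ke_k\big)\ge V_k/2 .$$

We claim that for all $k$,

$$\Phi_k\le V_k,\qquad R_k\le\eta V_k,\qquad A_k\le\eta e_kV_k .$$

For $k=0$ this holds when $\kappa$ is small. Indeed $A_0=0$, $R_0=O(\kappa)$, and $\Phi_0$ lies between two positive absolute constants. Suppose the claim holds for $k$. The first inequality for $k+1$ follows from the definition of $V_{k+1}$. Also,

$$R_{k+1}\le4C\eta^2V_{k+1},\qquad A_{k+1}\le C\eta^2(e_k+2\delta_k)V_k\le8C\eta^2e_{k+1}V_{k+1}.$$

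So the claim holds for $k+1$ if $8C\eta\le1$.

Since $e_{k+1}^2\le(e_k^2+\delta_k^2)/2$, we have $\sum_{k<n}e_k^2\le\sum_{k<n}\delta_k^2$, and hence $\sum_{k<n}\delta_ke_k\le\sum_{k<n}\delta_k^2$. If also $4C\eta\le c$, then

$$V_n\le V_0\exp\Big(-\frac c2\sum_{k<n}\delta_k^2\Big).$$

By (17), $\Psi$ is at most an absolute constant times $\Phi+(L^p-1)$. So the right side of (6) is at most $C'(\tau\kappa^2\Lambda)^nV_n=C'\lambda^nV_n$. All the smallness conditions on $\kappa$ were absolute, and they determine $\rho_0$. ∎

## Appendix D: Proof of Theorems 2 and 3

Given $\mathbf Y$ and the values on $\Pi$, the root is independent of $\mathbf X$. List $\Pi$ as $v_1,\dots,v_m$, and let $\mathcal F_j$ be generated by $\mathbf Y$ and $U_{v_1},\dots,U_{v_j}$. By orthogonality of martingale increments,

$$G_W(T)\le\sum_{j=1}^mE\big(E[U_o|\mathcal F_j]-E[U_o|\mathcal F_{j-1}]\big)^2 .\tag{18}$$

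Fix $j$ and delete the edges of the path from $o$ to $v_j$. Each remaining component contains exactly one node of that path. Group the variables that generate $\mathcal F_{j-1}$ by component. Given the values on the path, the groups are independent, and each depends only on the value at its own path node.

These groups are therefore observations of the kind allowed in Proposition 2. Since $|U_o|\le|\xi_o|$, the $j$th term of (18) is at most $C\lambda^{|v_j|}$. This proves Theorem 2.

For Theorem 3, let $\Pi$ be the set of leaves. At each hidden node $v$ of a path, the grouped channel $W'$ contains $Y_v$. It is also a degraded version of the channel that reveals $Y_v$ and the values of the $d-1$ children of $v$ off the path. We show that $\delta(W')$ is bounded below uniformly over all such $W'$. Let the input $\xi$ have law $\gamma$, and let $\nu$ be its posterior under $W'$. Since $W$ is not a sign channel, one of two cases occurs.

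*Case 1: $|\xi|$ is not almost surely a function of $Y_v$.* The values of the children have a positive conditional density, so revealing them does not change the null sets of the posterior. Hence the minimum mean square error $\varepsilon$ for estimating $e^{-\xi^2}$ from $Y_v$ and these values is positive. By (11) and (15),

$$\varepsilon\le\mathbb E\,\mathrm{Var}_\nu(e^{-\xi^2})\le\mathbb E\iint|u^2-u'^2|\,\nu(du)\nu(du')\le C\delta(W').$$

*Case 2: $\varepsilon=E\big(E[\xi|Y_v]\big)^2$ is positive.* Again by (11) and (15),

$$\varepsilon\le\mathbb E\,\nu(\xi)^2\le\mathbb E\big[|\nu(\xi)|\,\nu(|\xi|)\big]\le C\delta(W').$$

In both cases $\varepsilon$ depends only on $W$, $\rho$ and $d$. Proposition 2 and (18) now give Theorem 3 with $\lambda'=\lambda e^{-c\varepsilon^2}$. ∎

## Appendix E: Proof of Proposition 1

The hidden vector is $\mathbf U=(U_0,\dots,U_{n-1})$ and the output is $U_n$. Pairing $E[U_0|U_n,\mathbf Y]-E[U_0|\mathbf Y]$ with $U_n$ and applying Cauchy–Schwarz gives

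$$\sqrt{G_W}\ge E\,\mathrm{Cov}(U_0,U_n|\mathbf Y)=\rho\,E\,\mathrm{Cov}(U_0,U_{n-1}|\mathbf Y).$$

We use Ginibre's duplication of variables [19]. Let $\mathbf U'$ be a conditionally independent copy of $\mathbf U$ given $\mathbf Y$, and put $\zeta_k=U_k-U_k'$. Given $\mathbf Y$ and the unordered pairs $\{U_k,U_k'\}$, the signs of the $\zeta_k$ form an Ising chain with no field and couplings $\beta|\zeta_k\zeta_{k+1}|/2$. Therefore

$$E\,\mathrm{Cov}(U_0,U_{n-1}|\mathbf Y)=\frac12E\Big[|\zeta_0\zeta_{n-1}|\prod_{k<n-1}\tanh\frac{\beta|\zeta_k\zeta_{k+1}|}2\Big]\ge\frac12\tanh^n\Big(\frac\beta2\Big)\,P(\mathbf U'=\mathbf U+\mathbf 1).$$

Let $p$ be the density of $\mathbf U$ and $\Sigma$ its covariance matrix. Given $\mathbf Y$, the law of $\mathbf U$ is discrete, with weights proportional to $p$. By Jensen's inequality,

$$\log P(\mathbf U'=\mathbf U+\mathbf 1)\ge-H(\mathbf U|\mathbf Y)+E\log\frac{p(\mathbf U+\mathbf 1)}{p(\mathbf U)}=-H(\mathbf U|\mathbf Y)-\frac12\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1 ,$$

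where $H$ is Shannon entropy and $\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1=1+(n-1)(1-\rho)/(1+\rho)$.

Write $[y]$ for the integer nearest to $y$. Given $\mathbf Y$, the vector $\mathbf U$ is determined by $[U_0]$ and the rounded noises $[\sqrt{1-\rho^2}Z_k]$. Hence

$$H(\mathbf U|\mathbf Y)\le H([U_0])+nH\big([\sqrt{1-\rho^2}Z_1]\big).$$

As $\rho\to1$, both the last entropy and $-\log\tanh(\beta/2)$ are exponentially small in $1/(1-\rho)$. Combining these bounds,

$$\liminf_{n\to\infty}\frac1n\log G_W(T_{1,n})\ge-\Big(\frac12+o(1)\Big)(1-\rho).$$

The right side exceeds $\log\rho$ when $\rho$ is close to $1$, and $\rho>\lambda$ by Lemma 1. ∎
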